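# Absence of Arbitrage and the Rate of Covariation Estimation in Term Structure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realized covariations of bond returns sampled at $n$ dates converge at the rate $n^{-1/2}$ at best. We show that the no-arbitrage drift condition permits much faster rates. For nondegenerate models with finitely many Brownian drivers and unknown stochastic loadings, an explicit correction of the realized covariation attains $n^{-1+\varepsilon}$. For unknown fixed generic loadings of smoothness $\gamma$ and arbitrary bounded stochastic volatility, the covariation of forward rates can be estimated at the rate $n^{-\gamma}$, for every $\gamma>0$, and this is optimal. The rate $n^{-1/2}$ cannot be improved if the loading curve lies on a quadric, if the drift condition is dropped, or if rare jumps are allowed.

## 1. Introduction

We study whether absence of arbitrage can be used to measure covariations in the bond market more accurately than realized covariations do.

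Let $P_t(x)$ be the price at time $t$ of a zero coupon bond with time to maturity $x$, and let $f_t=-\partial_x\log P_t$ be the forward curve. Schroers [11] considers dynamics
$$df_t=\partial_xf_t\,dt+dX_t\tag{1}$$
with a latent semimartingale $X$. From the log prices $P^n_{i,j}=\log P_{i\Delta}(j\Delta)$, where $\Delta=1/n$, he forms the difference returns
$$d^n_i(j)=P^n_{i+1,j}-P^n_{i,j+1}-P^n_{i+1,j-1}+P^n_{i,j}.$$
Their rescaled realized covariation converges to $[X,X]$. The rate is $\Delta^\gamma$ for volatility kernels of regularity $\gamma\le1/2$, and smoother kernels give a central limit theorem at the rate $\Delta^{1/2}$ [11, Theorems 3.6 and 3.8]. The same ceiling appears in the underlying theory [2, 3, 12] and in the efficiency theory for diffusions [5].

In these results the drift of $X$ is a nuisance that disappears in the limit. In an arbitrage-free market, however, it is tied to the volatility by the condition of Heath, Jarrow and Morton [8]. Is $\Delta^{1/2}$ still the best rate once this condition is imposed?

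To see why it might not be, take one Brownian driver and let $K(x)$ be the volatility of the bond with time to maturity $x$. Under the risk-neutral measure, minus the log excess return over one period is approximately
$$K(x)\,(W_{t+\Delta}-W_t)+\tfrac12K(x)^2\Delta .$$
Realized covariation reads the volatility from the first term. The second term, the convexity, contains it without sampling error and has a different shape in $x$. The difficulty is that $K$ is unknown. If $K$ is stochastic, its movement within one period also contributes a term as large as the convexity.

We prove three results.

1. With finitely many Brownian drivers and nondegenerate stochastic loadings, regressing squared difference returns on bond returns removes the leading error of the realized covariation. For Lipschitz loadings the rate becomes $\Delta^{1-\varepsilon}$, which is optimal up to $\varepsilon$. The operator $[X,X]$ may have infinite rank, and the number of drivers need not be known (Theorem 3.1).
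2. With fixed generic loadings of smoothness $\gamma$, the optimal rate is $\Delta^\gamma$ for the covariation of forward rates with fixed maturity dates, and $\Delta^{\min(\gamma,1)}$ for $[X,X]$. This holds for every $\gamma>0$ and needs no regularity of the volatility in time (Theorems 3.3 and 3.5).
3. The rate $\Delta^{1/2}$ cannot be improved near loading curves that lie on a quadric, without the drift condition, or when rare jumps are possible (Theorem 3.5).

That convexity carries information on volatility is well known. Andersen and Benzoni [1] derive and test the resulting spanning relation in affine models, and Carr and Wu [4] use convexity in butterfly trades. Our quadric condition is related to the parameter restrictions behind unspanned stochastic volatility [6, 9]. The relation between variance, log returns and simple returns that motivates our first estimator goes back to Neuberger's log contract [10].

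The closest statistical result we know is due to Féron, Gruet and Hoffmann [7]. In a two-factor model with a parametric loading and three observed maturities, they estimate the *shape* parameter of the loading at the rate $\Delta$. Their estimators of the volatility itself have the classical rates. We know of no earlier rate beyond $\Delta^{1/2}$ for the covariation with nonparametric loadings.

Section 2 describes the models, Section 3 presents the estimators and results, and Section 4 discusses their scope. Technical assumptions and proofs are in the appendix.

### 1.1. Technical preliminaries and notation

Time runs through $[0,1]$ and maturities through $[0,M]$, for an integer $M\ge2$. Put $t_i=i\Delta$ and $I_i=(t_{i-1},t_i]$, and let $u_s=t_i-s$ for $s\in I_i$. Increments over $I_i$ are written $\Delta_iX$. Multiples of $\Delta$ are called lattice points, and the intervals between them cells.

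We write $\|\cdot\|$ for the norm of $\mathcal H=L^2([0,M])$ and identify Hilbert–Schmidt operators with their kernels. Thus $h^{\otimes2}$ has the kernel $h(x)h(y)$. Let $\mathcal Jh(x)=\int_0^xh$. The symmetric $d\times d$ matrices are denoted by $\mathbb S$, and Euclidean norms by $|\cdot|$.

For $\gamma>0$ put $N=\lceil\gamma\rceil-1$. The space $\mathcal C^\gamma$ consists of the functions on $[0,M]$ whose $N$-th derivative is Hölder continuous of order $\gamma-N\in(0,1]$.

## 2. Arbitrage-Free Dynamics with Finitely Many Drivers

Let $f$ be the mild solution of (1). The data are the difference returns $d^n_{i-1}(j)$ for $1\le i\le n$ and $1\le j<nM$.

Let $r_i$ be the step function that equals $-d^n_{i-1}(j)/\Delta$ on the $j$-th cell and repeats its preceding value on the last cell. As in [11, Remark 3.2],
$$r_i=\int_{I_i}\Pi^{u_s}\,dX_s,\qquad \Pi^uh:=n\int_{(j-1)\Delta+u}^{j\Delta+u}h\quad\text{on the $j$-th cell},\tag{2}$$
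with the same convention on the last cell. The realized covariation of [11] is $\sum_ir_i^{\otimes2}$. Put $R_i=\mathcal Jr_i$. At lattice points, $-R_i$ is the curve of log excess returns over $I_i$.

### 2.1. Stochastic loadings

Let $W$ be a $d$-dimensional Brownian motion, $k_t$ an $\mathcal H^d$-valued process, and $K_t=\mathcal Jk_t$. With a market price of risk $\lambda$, the drift condition of [8] reads
$$dX_t=k_t^\top(K_t+\lambda_t)\,dt+k_t^\top dW_t.\tag{3}$$
Then $[X,X]_t=\int_0^t\Sigma_s\,ds$ with $\Sigma_s(x,y)=k_s(x)^\top k_s(y)$. We let the loadings follow
$$dk_t=\mu_t\,dt+\sum_{j=1}^{d'}k^j_t\,dB^j_t,\tag{4}$$
where $B$ is a Brownian motion whose first $d$ coordinates are $W$.

Put $K^j_t=\mathcal Jk^j_t$, and let $\mathcal V_t\subset\mathcal H$ be spanned by the components of $K_t,K^1_t,\dots,K^{d'}_t$. Our nondegeneracy condition is that, for some constant $L$,
$$\operatorname{dist}(K_t^\top SK_t,\mathcal V_t)\ge|S|/L\qquad\text{for all }S\in\mathbb S,\ t\le1.\tag{Q}$$

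**Example 2.1.** Let $d=1$ and $k_t(x)=\sigma_te^{-a_tx}$, where $(\sigma,a)$ is a diffusion with smooth coefficients in a compact subset of $(0,\infty)^2$. The space $\mathcal V_t$ lies in the span of $1$, $e^{-a_tx}$ and $xe^{-a_tx}$, while $K_t^2$ contains $e^{-2a_tx}$. Hence (Q) holds. If the path of $a$ is not constant, $[X,X]_1$ has infinite rank.

### 2.2. Fixed loadings

If the volatility takes values in a fixed $d$-dimensional space, the drift condition gives
$$dX_t=k^\top dZ_t+k^\top c_tK\,dt.\tag{5}$$
Here $k$ is deterministic with linearly independent components, and $K=\mathcal Jk$. The process $Z$ is a continuous Itô semimartingale in $\mathbb R^d$ with $Z_0=0$, drift $b$ and spot covariance $c$. With $C_t=\int_0^tc_s\,ds$, the kernel of $[X,X]_1$ is $k(x)^\top C_1k(y)$.

We also consider the quadratic covariation of the forward rates $f_t(\tau-t)$ with fixed maturity dates:
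$$\Gamma(\tau,\tau')=\int_0^1k(\tau-s)^\top c_s\,k(\tau'-s)\,ds,\qquad \tau,\tau'\in[1,M].$$

We say that $K$ *lies on a quadric* if $K^\top SK=v^\top K$ on $[0,M]$ for some $S\in\mathbb S\setminus\{0\}$ and $v\in\mathbb R^d$. If $k_t=\sigma_t^\top k$ with a uniformly invertible matrix $\sigma_t$, then (Q) says exactly that $K$ lies on no quadric.

**Example 2.2.** For $d=1$, $K$ never lies on a quadric. For $k=(e^{-x},e^{-3x})$ it does not either. For $k=(e^{-x},e^{-2x})$ it does, since $K_1^2=2K_1-2K_2$.

For arbitrary volatility and for higher rates we use a stronger condition. Give the derivative $K_a^{(j)}$ the weight $j$, and add weights in products.

**(G)** The monomials in the $K_a^{(j)}$ of degree at most $4$ and weight at most $N$, including the constant, are linearly independent on $[0,M]$.

For $d=1$ and $\gamma\le1$, (G) always holds. In general it holds for
$$K^0_a(x)=\sum_{l=0}^N(1-e^{-\lambda_{a,l}x})$$
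with rationally independent $\lambda_{a,l}>0$. Indeed, these exponentials are algebraically independent, and the derivatives of orders $0,\dots,N$ are an invertible affine function of them. Along $(1-t)K+tK^0$, the Gram determinant of the monomials is therefore a nonzero polynomial in $t$. Hence (G) holds on an open dense set of $k\in(\mathcal C^\gamma)^d$.

## 3. Estimation of Quadratic Covariations

### 3.1. A corrected realized covariation

Put $U_i=R_i^2-2R_i$. To second order this is twice the simple excess return $e^{-R_i}-1$, so it is nearly a martingale difference under the risk-neutral measure. We use it as a control variate.

Let $m=\lceil\log^2n\rceil$. For $i>m$, let $(\Theta_i,\Lambda_i)$ minimize
$$\sum_{l=i-m}^{i-1}\big\|r_l^{\otimes2}-\Theta-\Lambda U_l\big\|_{\rm HS}^2+\Delta^3\|\Lambda\|_{\rm HS}^2\tag{6}$$
over kernels $\Theta$ and Hilbert–Schmidt operators $\Lambda:\mathcal H\to L^2([0,M]^2)$. This is a ridge regression on $m$ observations. Define
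$$\tilde q^n_t=\sum_{m<i\le nt}\big(r_i^{\otimes2}-\Lambda_iU_i\big).$$

**Theorem 3.1.** *Let Assumption A.1($\gamma$) hold for some $\gamma\in[1/2,1]$, and let (Q) hold. Then, for every $\varepsilon>0$,*
$$\sup_{t\le1}\big\|\tilde q^n_t-[X,X]_t\big\|_{\rm HS}=O_p(\Delta^\gamma+\Delta^{1-\varepsilon}),\qquad \max_{m<i\le n}\|n\Theta_i-\Sigma_{t_i}\|_{\rm HS}=O_p(\Delta^{1/2-\varepsilon}).$$
*The bounds are uniform over models with the same constants in the assumptions.*

**Remark 3.2.** For $\gamma>1/2$, the observable statistic $\sqrt n\,(\sum_ir_i^{\otimes2}-\tilde q^n_1)$ equals the normalized error of the realized covariation up to $o_p(1)$. Thus the error described by the central limit theorem of [11] can be recovered from the data. The second bound should be compared with the usual rate $\Delta^{1/4}$ for a spot volatility that is a semimartingale.

### 3.2. Arbitrarily fast rates for fixed loadings

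Consider (5), with $d$ and $N$ given, and put $Y_i=R_1+\dots+R_i$. We look for linear combinations of returns whose squares and products explain the convexity in all the $Y_i$.

For $1\le i\le n$ and $0\le\nu\le N$, take parameters $\omega_{i,\nu},\beta_{i,\nu}\in\mathbb R^d$, $\kappa'_i\in\mathbb R$ and $H_{i,\nu}\in\mathbb S$. Set $H_{0,\nu}=0$. At all lattice points where the data are available, define
$$G(x)=\sum_{i,\nu}\omega_{i,\nu}Y_i(x+\nu\Delta),\qquad F_i(x)=\kappa'_i+\sum_\nu\Big(\beta_{i,\nu}^\top G+\tfrac12G^\top H_{i,\nu}G\Big)(x+\nu\Delta).$$
Choose a measurable minimizer of the continuous and coercive criterion
$$n^{N+1}\max_{i,x}|Y_i(x)-F_i(x)|+\sum_{i,\nu}\big(|\omega_{i,\nu}|+|H_{i,\nu}-H_{i-1,\nu}|\big)+\max_{i,\nu}\big(|\kappa'_i|+|\beta_{i,\nu}|\big).\tag{7}$$
With $\nabla h(x)=n(h(x+\Delta)-h(x))$, put
$$\hat q_i(x,y)=\sum_\nu\nabla G(x+\nu\Delta)^\top(H_{i,\nu}-H_{i-1,\nu})\,\nabla G(y+\nu\Delta).$$

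We turn cell averages into functions in the standard way. On each cell, take the polynomial of degree at most $N$ that has the prescribed averages on the nearest $N+1$ available cells. Do this in both variables. This defines two estimators:

- $\hat\Gamma^n$ has the averages $\sum_i\hat q_i(\tau-t_i,\tau'-t_i)$ on the squares of side $\Delta$ with lower left corners $(\tau,\tau')$.
- $\check q^n$ has the averages $\sum_i\hat q_i(x,y)$ on the squares of side $\Delta$ with lower left corners $(x+\Delta/2,y+\Delta/2)$.

To compare upper and lower bounds we let the model depend on $n$. Assumption A.2 describes the admissible sequences, whose loadings converge to a limit $k$.

**Theorem 3.3.** *Let $\gamma>0$, let Assumption A.2($\gamma$) hold, and let the limit $k$ satisfy (G). Then*
$$\|\hat\Gamma^n-\Gamma\|_{L^2([1,M]^2)}=O_p(\Delta^\gamma),\qquad \|\check q^n-[X,X]_1\|_{\rm HS}=O_p(\Delta^{\min(\gamma,1)}).$$
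*If the model does not depend on $n$ and $c$ is a semimartingale, the second bound improves to $O_p(\Delta^{\min(\gamma,2)})$.*

**Remark 3.4.** Knowledge of $d$ is not needed. By (2), $\sum_i\|r_i-k^\top\Delta_iZ\|^2=O_p(\Delta^{\min(2\gamma,1)})$. Hence, with probability tending to one, exactly $d$ eigenvalues of $\sum_ir_i^{\otimes2}$ exceed $1/\log n$.

### 3.3. Lower bounds

We say that a rate $\epsilon_n$ *cannot be improved at $k$* if there are two sequences of arbitrage-free models (5) such that:

- both satisfy Assumption A.2($\gamma$) with limit $k$;
- the two laws of the data are eventually at total variation distance at most $1/2$;
- the two targets are deterministic, and their distance is at least a constant multiple of $\epsilon_n$.

Every estimator then makes an error of order $\epsilon_n$ with probability at least $1/4$ in one of the two models.

**Theorem 3.5.** *Let $\gamma>0$, and let $k\in(\mathcal C^\gamma)^d$ have linearly independent components.*

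1. *The rate $\Delta^\gamma$ cannot be improved at $k$, either for $\Gamma$ or for $[X,X]_1$. If $\gamma=1$ and $K$ lies on no quadric, the models for $[X,X]_1$ can be chosen to satisfy the hypotheses of Theorem 3.1 with fixed constants.*
2. *If $\gamma>1$ and there is no matrix $A$ with $k'=Ak$, the rate $\Delta$ cannot be improved at $k$ for $[X,X]_1$.*
3. *If $K$ lies on a quadric, the rate $\Delta^{1/2}$ cannot be improved at $k$ for $[X,X]_1$, even with constant $c$.*
4. *For every $k$, the rate $\Delta^{1/2}$ cannot be improved for $[X,X]_1$ if one model may violate the drift condition by $O(\Delta^{1/2})$. The same holds for the continuous part of $[X,X]_1$ if both models are arbitrage-free but one may have Poisson jumps of intensity $O(\Delta^{1/2})$.*

For $\gamma>1$, condition (G) excludes $k'=Ak$, because this would give $K'=k(0)+AK$. So the first two rates of Theorem 3.3 are locally minimax optimal.

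Theorem 3.1 and part 3 also give an exact criterion. For fixed loadings of smoothness $\gamma>1/2$ and uniformly nondegenerate volatility as in Assumption A.1, the rate $\Delta^{1/2}$ can be improved locally at $k$ if and only if $K$ lies on no quadric.

## 4. Concluding Remarks

Like the limit theory of [11], our results concern exact prices on the lattice. They rely on exactness more heavily, because the convexity in one return is only of order $\Delta$. We make no claim for noisy or presmoothed curves or for infinitely many Brownian drivers, and we have not studied finite samples.

The empirical evidence against spanned volatility in [1] calls for further caution. For market data, the statistic of Remark 3.2 may be most useful as a check, on a fixed time interval, of a continuous arbitrage-free model with finitely many drivers.

## Appendix A. Technical Assumptions

**Assumption A.1($\gamma$).** Equations (3) and (4) hold. The quantities $|\lambda_t|$, $\|k_t\|_{\mathcal C^\gamma}$, $\|\mu_t\|$ and $\|k_t^j\|$ are bounded by $L$. For every $p\ge2$ there is a constant $L_p$ with
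$$\mathbb E\|k^j_t-k^j_s\|^p\le L_p|t-s|^{p/2}.$$

For the model (5), let $\mathcal E=\operatorname{span}\{C_t:t\le1\}\subset\mathbb S$. Then $c_s\in\mathcal E$ for almost every $s$, and
$$\varrho:=\min_{S\in\mathcal E,\,|S|=1}\ \max_{t\le1}|\langle S,C_t\rangle|>0.$$

**Assumption A.2($\gamma$).** For each $n$ the data come from a model (5). The loadings are bounded in $\mathcal C^\gamma$ and converge uniformly to a limit $k$. We have $|b|,|c|\le L$. The matrix $C_1$ is invertible, and $|C_1^{-1}|+1/\varrho=O_p(1)$.

The last bound is automatic for a fixed model. For $d=1$ we have $\varrho=C_1$.

## Appendix B. Proof of Theorem 3.1

We first show that the design of the regression (6) is well conditioned. The argument is a block small-ball argument in the style of [13].

**Lemma B.1.** *Let $B$ be a standard Brownian motion with first $d$ coordinates $W$. Put $\xi_l=W_l-W_{l-1}$ and*
$$\phi_l=\Big(1,\ \xi_l,\ \xi_l\xi_l^\top-I,\ \int_{l-1}^lB_s\,dW_s^\top\Big)\in\mathbb R\times\mathbb R^d\times\mathbb S\times\mathbb R^{d'\times d}.$$
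*There is a constant $A$ such that, with probability at least $1-Ae^{-m/A}$,*
$$\sum_{l\le m}\langle\theta,\phi_l\rangle^2\ge\frac{|\theta|^2}{Am^2}\qquad\text{for all }\theta.$$

*Proof.* Write $\theta=(\theta_0,\theta_1,\theta_2,\theta_3)$, and suppose that $\langle\theta,\phi_2\rangle=0$ almost surely. Given the increments of $B$ on $[1,2]$, this variable is affine in $B_1$ with slope $\theta_3\xi_2$. Hence $\theta_3=0$. What remains is a polynomial in $\xi_2$, so $\theta=0$. By compactness of the unit sphere, there is $\delta>0$ such that
$$\mathbb P(|\langle\theta,\phi_2\rangle|>\delta|\theta|)\ge\delta\qquad\text{for all }\theta\neq0.$$

Given the past up to time $l-2$, the variable $\langle\theta,\phi_l\rangle$ has the law of $\langle\theta',\phi_2\rangle$. Here $\theta'$ is obtained by replacing $\theta_1$ with $\theta_1+\theta_3^\top B_{l-2}$, so $|\theta'|\ge|\theta|/(1+|B_{l-2}|)$. Using only even $l$, we get for each unit vector $\theta$
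$$\mathbb P\Big(\max_{l\le m}|\langle\theta,\phi_l\rangle|\le\frac\delta{1+m},\ \sup_{s\le m}|B_s|\le m\Big)\le(1-\delta)^{\lfloor m/2\rfloor}.$$
By the exponential martingale inequality, $\sup_{s\le m}|B_s|\le m$ and $\max_{l\le m}|\phi_l|\le m^2$ outside an event of exponentially small probability. A net of the unit sphere with mesh $\delta/(2m^2(1+m))$ has polynomially many points. A union bound over this net finishes the proof. ∎

*Proof of Theorem 3.1.* Since $\lambda$ is bounded, the Girsanov density that removes it has bounded moments of all positive and negative orders. The change of measure preserves the assumptions, with new constants, and preserves the conclusions. So let $\lambda=0$ and put $\alpha_s=k_s^\top K_s$.

For Hilbert space valued variables, write $V=O_*(\Delta^a)$ if
$$(\mathbb E\|V\|^p)^{1/p}\le A_{p,\varepsilon}\Delta^{a-\varepsilon}\qquad\text{for all }p\ge1,\ \varepsilon>0,$$
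uniformly in the time indices. Powers of $m$ are absorbed by this notation.

*Step 1: expansions.* We have $\|\Pi^uh-h\|\le A\Delta^\gamma\|h\|_{\mathcal C^\gamma}$ and $\|\mathcal J(\Pi^uh-h)\|\le A\Delta\|h\|_\infty$. By (2) and the Burkholder–Davis–Gundy inequality, $e_l=r_l-\Delta_lX$ satisfies
$$(\mathbb E\|e_l\|^p)^{1/p}\le A_p\Delta^{1/2+\gamma},\qquad \mathcal Je_l=O_*(\Delta^{3/2}).\tag{8}$$

Fix $i>m$ and put $t=t_{i-m-1}$. For $t\le s\le t_i$, Assumption A.1 gives
$$k_s=k_t+\sum_jk^j_t(B^j_s-B^j_t)+O_*(\Delta),\qquad \alpha_s=\alpha_t+O_*(\Delta^{1/2}),\qquad \Sigma_s=\Sigma_t+O_*(\Delta^{1/2}).$$
For $i-m\le l\le i$ put
$$\xi_l=\Delta^{-1/2}\Delta_lW,\qquad \zeta_l=\xi_l\xi_l^\top-I,\qquad \chi^j_l=n\int_{I_l}(B^j_s-B^j_t)\,dW_s.$$
We use $\gamma\ge1/2$, the identity $\mathcal J\alpha_t=\frac12|K_t|^2$, and the boundedness of $\mathcal J$ from $\mathcal H$ to $L^\infty$. They give
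$$\begin{aligned}
r_l^{\otimes2}&=\Delta\Sigma_t+\Delta\,k_t(x)^\top\zeta_l\,k_t(y)+O_*(\Delta^{3/2}),\\
U_l&=\Delta K_t^\top\zeta_lK_t-2\sqrt\Delta\,K_t^\top\xi_l-2\Delta\sum_j(K^j_t)^\top\chi^j_l+O_*(\Delta^{3/2}).
\end{aligned}\tag{9}$$

*Step 2: the fit.* By (Q), there is an operator $\Lambda^*$ of bounded Hilbert–Schmidt norm that vanishes on $\mathcal V_t$ and maps $K_t^\top SK_t$ to $k_t(x)^\top Sk_t(y)$ for every $S\in\mathbb S$. By (9), the criterion (6) at $(\Delta\Sigma_t,\Lambda^*)$ is $O_*(\Delta^3)$. The minimizer therefore satisfies
$$\Lambda_i=O_*(1),\qquad \rho_l:=r_l^{\otimes2}-\Theta_i-\Lambda_iU_l=O_*(\Delta^{3/2})\quad(i-m\le l<i).$$

*Step 3: the next period.* Inserting (9) gives, for $i-m\le l\le i$,
$$\rho_l=\langle\theta,\phi_l\rangle+O_*(\Delta^{3/2}),\qquad \phi_l=(1,\xi_l,\zeta_l,\chi_l).$$
Here $\theta=O_*(1)$ is a finite array of kernels that does not depend on $l$. Its first entry is $\Delta\Sigma_t-\Theta_i$.

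By Brownian scaling, Lemma B.1 applies to $\phi_{i-m},\dots,\phi_{i-1}$. Its inequality extends to kernel-valued $\theta$ by summing over an orthonormal basis. Its exceptional probability is smaller than any power of $\Delta$. Hence $\theta=O_*(\Delta^{3/2})$.

In particular, $\Theta_i=\Delta\Sigma_t+O_*(\Delta^{3/2})$. Since this bounds all moments, the second assertion follows. We also get $\rho_i=O_*(\Delta^{3/2})$, and therefore
$$D_i:=r_i^{\otimes2}-\Lambda_iU_i-\int_{I_i}\Sigma_s\,ds=O_*(\Delta^{3/2}).\tag{10}$$

*Step 4: conditional means.* Let $\mathbb E_i$ denote conditioning on $\mathcal F_{t_{i-1}}$. The drift part of $\Delta_iX$ is $\Delta\alpha_{t_{i-1}}+O_*(\Delta^{3/2})$. Hence
$$\mathbb E_i(\Delta_iX)^{\otimes2}=\mathbb E_i\int_{I_i}\Sigma_s\,ds+O_*(\Delta^2).\tag{11}$$
Integrate (11) over $[0,x]^2$ and use the drift condition. This gives
$$\mathbb E_i(\mathcal J\Delta_iX)^2=\mathbb E_i\int_{I_i}|K_s|^2ds+O_*(\Delta^2)=2\,\mathbb E_i\mathcal J\Delta_iX+O_*(\Delta^2).$$
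By (8), $R_i^2-(\mathcal J\Delta_iX)^2=O_*(\Delta^2)$. Also $\mathbb E_i\mathcal Je_i=O_*(\Delta^2)$, because only the drift contributes. Thus $\mathbb E_iU_i=O_*(\Delta^2)$.

The operator $\Lambda_i$ is $\mathcal F_{t_{i-1}}$-measurable. Together with (8) and (11), this yields
$$\mathbb E\|\mathbb E_iD_i\|_{\rm HS}\le A_\varepsilon(\Delta^{1+\gamma}+\Delta^{2-\varepsilon}).$$
By (10) and Doob's inequality, the partial sums of $D_i-\mathbb E_iD_i$ are uniformly $O_*(\Delta)$. The first $m$ periods and the last incomplete period contribute $O(m\Delta)$. This proves the first assertion. ∎

## Appendix C. Proof of Theorem 3.3

In this section $K$ belongs to the $n$-th model. All $O_p$ bounds are uniform in $i$. We write $\|\cdot\|_2$ for the discrete $L^2$ norm on lattice points, in one or two variables.

### C.1. Symbols

Let $\mathcal P$ be the polynomial ring in the variables $z_{a,j}$, $1\le a\le d$, $0\le j\le N$, modulo the monomials of weight greater than $N$. The variable $z_{a,j}$ has weight $j$, and we write $z=(z_{a,0})_a$. We only use elements of degree at most $4$, with the Euclidean norm of their coefficients.

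Let $p[K]$ be obtained by substituting $K_a^{(j)}$ for $z_{a,j}$ in the representative of $p$ of weight at most $N$. The derivatives of $K$ up to order $N$ are uniformly Lipschitz and converge uniformly. So (G) gives, for large $n$,
$$|p|\le A\max\big\{|p[K](x)|:\ x\le M-(2N+1)\Delta\text{ a lattice point}\big\}.\tag{12}$$

Let $D$ be the derivation with $Dz_{a,j}=z_{a,j+1}$ and $Dz_{a,N}=0$. It is nilpotent, and $e^{uD}$ is a ring automorphism. Put $E=e^{\Delta D}$.

Call $p$ *scaled* if its coefficients of weight $w$ are $O(\Delta^w)$ for every $w$. For scaled $p,p'$ and $0\le u\le(2N+1)\Delta$, the elements $pp'$ and $e^{uD}p$ are scaled. Moreover, with $T=p[K](\cdot+u)-(e^{uD}p)[K]$,
$$p[K]\,p'[K]-(pp')[K]=O(\Delta^{N+1}),\qquad T=O(\Delta^{N+1}),\qquad \nabla T=O(\Delta^\gamma),\tag{13}$$
uniformly in $x$. The first bound is immediate. For a monomial of weight $w$, $T$ is a Taylor remainder after order $N-w$. Hence $T=O(\Delta^{N+1-w})$ and $T'=O(\Delta^{\gamma-w})$, which gives the other two. We use the same terminology with $O_p$ in place of $O$.

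By (2) and (5), at lattice points,
$$Y_i(x)=\kappa_i+\int_0^{t_i}K(x+u_s)^\top dZ_s+\frac12\int_0^{t_i}K(x+u_s)^\top c_sK(x+u_s)\,ds,\tag{14}$$
where $\kappa_i=O_p(1)$ is determined by $Y_i(0)=0$. Define the scaled symbols
$$y_i=\kappa_i+\int_0^{t_i}e^{u_sD}\big(z^\top dZ_s+\tfrac12z^\top c_sz\,ds\big).$$

### C.2. Three lemmas

**Lemma C.1.** *We have*
$$\max_{i,x}|Y_i-y_i[K]|=O_p(\Delta^{N+1}),\qquad \max_i\|\nabla(Y_i-y_i[K])\|_2=O_p(\Delta^\gamma).$$

*Proof.* The second bound follows from (13) and Doob's inequality. For the first, the Lebesgue integrals are covered by (13). In the martingale part, the remainder integrand is
$$\frac{u_s^{N+1}}{(N+1)!}K^{(N+1)}(x)+O(\Delta^{\gamma+1}).$$
The first term contributes $O_p(\Delta^{N+1})$ uniformly in $x$. By the Burkholder–Davis–Gundy inequality and a union bound over $x$, the second contributes $O_p(\Delta^{\gamma+1-1/p})$ for every $p\ge2$. Choose $1/p\le\gamma-N$. ∎

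**Lemma C.2.** *With probability tending to one, every unit vector of $\mathbb R^d\times\mathcal E$ can be written as $\sum_iw_i(Z_{t_i},C_{t_i})$. The weights can be chosen with $\sum_i|w_i|=O_p(1)$, uniformly in the unit vector.*

*Proof.* For $(v,S)\in\mathbb R^d\times\mathcal E$ put $\eta=\max_i|v^\top Z_{t_i}+\langle S,C_{t_i}\rangle|$. By duality it suffices to prove $|v|+|S|\le O_p(1)\,\eta$, uniformly in $(v,S)$.

For large $A$ we have $\sup|Z|+|C_1^{-1}|+1/\varrho\le A$ with probability as close to one as desired. On this event,
$$|S|/A\le\eta+A|v|+L\Delta|S|.$$
Divide $[0,1]$ at lattice points into $J$ blocks of length at most $2/J$. The realized covariance of $Z$ along the blocks differs from $C_1$ by $O(J^{-1/2})$ in $L^1$. For large $J$ it therefore exceeds $I/(2A)$ with probability close to one. Taking the $\ell^2$ norm of the block increments of $v^\top Z$ then gives
$$|v|/\sqrt{2A}\le2\sqrt J\,\eta+2L|S|/\sqrt J.$$
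For $J$ fixed and large, and then $n$ large, the two inequalities imply the claim. ∎

The next lemma separates the loadings from the convexity. For $d\ge2$, the single equation $z^\top C\Psi=0$ has nonzero quadratic solutions $\Psi$. They are ruled out because $G$ is built from observed returns, which forces the coefficients of $\Psi$ into $\mathcal E$.

**Lemma C.3.** *Let $\mathcal E\subset\mathbb S$ be a subspace that contains a positive definite matrix $C$. Let*
$$\Psi_a=\sum_{j\le N}D^j(z^\top S_{a,j}z),\qquad S_{a,j}\in\mathcal E.$$
*If $|z^\top S\Psi|\le\eta|S|$ for all $S\in\mathcal E$, then $|\Psi|\le A\eta$. The constant $A$ depends only on $d$, $N$ and bounds for $|C|$ and $|C^{-1}|$.*

*Proof.* Fix $j$ and put $\psi_a=z^\top S_{a,j}z$. Take the part of weight $j$ in $z^\top S\Psi$. For $j=0$ it is $z^\top S\psi$. For $j\ge1$, substitute $z_{\cdot,j}=z$ and $z_{\cdot,l}=0$ for $0<l<j$. The result is $2z^\top S\psi$. In both cases $|z^\top S\psi|\le A\eta|S|$ for all $S\in\mathcal E$.

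Differentiating $z^\top C\psi$ along the vector field $\psi$ gives
$$\psi^\top C\psi=\psi\cdot\operatorname{grad}(z^\top C\psi)-2\sum_a(Cz)_a\,z^\top S_{a,j}\psi .$$
Since $C$ and the $S_{a,j}$ belong to $\mathcal E$, the right side has norm at most $A\eta|\psi|$. The left side has norm at least $|\psi|^2/A$. ∎

### C.3. Proof of the theorem

To a parameter in (7) attach the symbols
$$g=\sum_{i,\nu}\omega_{i,\nu}E^\nu y_i,\qquad \varphi_i=\kappa'_i+\sum_\nu E^\nu\big(\beta_{i,\nu}^\top g+\tfrac12g^\top H_{i,\nu}g\big).$$
If the penalty in (7) is $O_p(1)$, these symbols are scaled. Lemma C.1 and (13) then give
$$Y_i-F_i=(y_i-\varphi_i)[K]+O_p(\Delta^{N+1})\quad\text{uniformly in }x.\tag{15}$$

*Step 1: the minimum of (7) is $O_p(1)$.* Let $\mathcal R=\mathbb R[\xi]/(\xi^{N+1})$ act on $\mathcal P$ through $\xi=\Delta D$. The elements $e^{\nu\xi}$, $0\le\nu\le N$, form a basis of $\mathcal R$. With the Lagrange polynomials $\pi_\nu$ of the nodes $0,\dots,N$, we have $e^{u\xi}=\sum_\nu\pi_\nu(u)e^{\nu\xi}$.

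The symbol $y_i-\kappa_i$ is the image of
$$\int_0^{t_i}e^{nu_s\xi}\,(dZ_s,c_s\,ds)\in\mathcal R\otimes(\mathbb R^d\times\mathcal E)$$
under the $\mathcal R$-linear map $(v,S)\mapsto v^\top z+\frac12z^\top Sz$. The constant term in $\xi$ of this element is $(Z_{t_i},C_{t_i})$.

By Lemma C.2, there are bounded real combinations of these elements whose constant terms form an orthonormal basis of $\mathbb R^d\times\mathcal E$. Their coordinate matrix over $\mathcal R$ is $I+\xi A$ with $A=O_p(1)$. It has the bounded inverse $\sum_{j\le N}(-\xi A)^j$. Hence there are weights with $\sum|\omega_{i,\nu}|=O_p(1)$ for which $g=v+z$, where $v=O_p(1)$ is a constant vector.

Now take
$$H_{i,\nu}=\int_0^{t_i}\pi_\nu(nu_s)\,c_s\,ds,\qquad \beta_{i,\nu}=\int_0^{t_i}\pi_\nu(nu_s)\,dZ_s-H_{i,\nu}v,$$
and choose $\kappa'_i$ to match the constant terms. Then $\varphi_i=y_i$ and the penalty is $O_p(1)$. By (15), the whole criterion is $O_p(1)$.

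From now on the parameters are those of the minimizer, and $\epsilon=\Delta^{N+1}$. Their penalty is $O_p(1)$. By (12) and (15),
$$y_i-\varphi_i=O_p(\epsilon).\tag{16}$$

*Step 2: $G$ contains no convexity.* Split $g=v+\ell+\Psi$ into its parts of degree $0$, $1$ and $2$. By construction, $\Psi$ has the form in Lemma C.3. Write $\ell=\Phi z+O_p(\Delta)$, where $\Phi z$ is the part of weight $0$. Let $\Psi_0$ be the part of weight $0$ of $\Psi$. Put
$$H_i=\sum_\nu H_{i,\nu},\qquad \beta_i=\sum_\nu\beta_{i,\nu}+H_iv.$$
Take the parts of (16) of weight $0$ in degrees $1$ and $2$, and its whole part of degree $3$. Since $E=I+O(\Delta)$, we get
$$\begin{aligned}
Z_{t_i}&=\Phi^\top\beta_i+O_p(\epsilon),\\
z^\top C_{t_i}z&=2\beta_i^\top\Psi_0+z^\top\Phi^\top H_i\Phi z+O_p(\epsilon),\\
z^\top\Phi^\top H_i\Psi&=O_p(\epsilon+\Delta|\Psi|).
\end{aligned}$$

Combine these relations over $i$ with the weights of Lemma C.2. The weights that represent the unit vectors of $\mathbb R^d\times\{0\}$ show, by the first relation, that $\Phi^{-1}=O_p(1)$.

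Next take weights that represent $(0,S)$ for a unit $S\in\mathcal E$. The first relation gives $\sum_iw_i\beta_i=O_p(\epsilon)$. The second then gives $\Phi^\top(\sum_iw_iH_i)\Phi=S+O_p(\epsilon)$. The third becomes
$$z^\top S\,\Phi^{-1}\Psi=O_p(\epsilon+\Delta|\Psi|),$$
uniformly in $S$. Apply Lemma C.3 to $\Phi^{-1}\Psi$ with $C=C_1$, and absorb the term $\Delta|\Psi|$. This yields $\Psi=O_p(\epsilon)$.

The part of degree $2$ of (16) now reads
$$p_i:=\sum_\nu E^\nu(\ell^\top H_{i,\nu}\ell)-\int_0^{t_i}e^{u_sD}(z^\top c_sz)\,ds=O_p(\epsilon).\tag{17}$$

*Step 3: polarization.* For $p$ homogeneous of degree $2$, define a kernel $p\langle K\rangle$ by linearity and
$$(z_{a,j}z_{b,l})\langle K\rangle(x,y)=\tfrac12\Big(\nabla K_a^{(j)}(x)\nabla K_b^{(l)}(y)+\nabla K_b^{(l)}(x)\nabla K_a^{(j)}(y)\Big).$$
For a scaled vector $\ell'$ of degree $1$ and $H\in\mathbb S$, truncation at weight $N$ gives
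$$(\ell'^\top H\ell')\langle K\rangle(x,y)=\nabla\ell'[K](x)^\top H\,\nabla\ell'[K](y)+O(\epsilon|H|).$$
By Lemma C.1, (13) and Step 2,
$$\big\|\nabla G(\cdot+\nu\Delta)-\nabla(E^\nu\ell)[K]\big\|_2=O_p(\Delta^\gamma),\qquad \nabla K(\cdot+u_s)-\nabla(e^{u_sD}z)[K]=O(\Delta^\gamma).$$
Put $p_0=0$ and
$$q_i(x,y)=\int_{I_i}\nabla K(x+u_s)^\top c_s\nabla K(y+u_s)\,ds.$$
The penalty bounds the total variation of $i\mapsto H_{i,\nu}$. Therefore
$$\sum_i\big\|\hat q_i-q_i-(p_i-p_{i-1})\langle K\rangle\big\|_2=O_p(\Delta^\gamma).\tag{18}$$

*Step 4: conclusion.* The reconstruction from cell averages is bounded from $\|\cdot\|_2$ to $L^2$ and reproduces polynomials of degree $N$. So it has error $O(\Delta^\gamma)$ on kernels that are uniformly $\mathcal C^\gamma$ in each variable. It suffices to compare cell averages.

The sum $\sum_iq_i(\tau-t_i,\tau'-t_i)$ is exactly the cell average of $\Gamma$. The functions $\nabla K^{(j)}$, $j\le N$, are uniformly Hölder of order $\gamma-N$. Summation by parts and (17) give
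$$\sum_i(p_i-p_{i-1})\langle K\rangle(\tau-t_i,\tau'-t_i)=O_p\big(\epsilon\,(1+n\Delta^{\gamma-N})\big)=O_p(\Delta^\gamma).$$
With (18), this proves the bound for $\hat\Gamma^n$.

For $\check q^n$ the sum telescopes, so $\|\sum_i(\hat q_i-q_i)\|_2=O_p(\Delta^\gamma)$. Expanding around $u_s=\Delta/2$ gives
$$\sum_iq_i(x,y)=\nabla K(x+\tfrac\Delta2)^\top C_1\nabla K(y+\tfrac\Delta2)+O\Big(\Delta^{\min(\gamma,2)}+\Big|\int_0^1(u_s-\tfrac\Delta2)\,c_s\,ds\Big|\Big).$$
The first term is the required cell average of $[X,X]_1$. The last integral is always $O(\Delta)$.

If $c$ is a fixed semimartingale, this integral equals $-\int_0^1V_s\,dc_s$, where $V_t=\int_0^t(u_s-\Delta/2)\,ds$. Since $|V|\le\Delta^2$, it is then $O_p(\Delta^2)$. ∎

## Appendix D. Proof of Theorem 3.5

In all continuous models below, $b_s$ and $c_s$ are deterministic functions of $u_s$. By (14), the vectors $(R_i(x))_x$ are then independent, identically distributed and Gaussian. We always have $b=c\lambda$ with bounded $\lambda$, so the models of the form (5) are arbitrage-free. The space $\mathcal E$ is one-dimensional and $C_1\to I$, so the last bound of Assumption A.2 holds.

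*Proof of 1.* We change the clock inside each cell. Let
$$\psi(x)=x+\frac{\Delta^{\gamma+1}}{2\pi}\sin(2\pi nx).$$
This map is an increasing bijection of each cell, and $\psi(x+u)=x+\psi(u)$ for lattice points $x$. For a positive function $h$ on $[0,\Delta]$ with mean one, compare the models with $b=0$ and
$$K,\quad c_s=h(u_s)I\qquad\text{and}\qquad \tilde K=K\circ\psi,\quad \tilde c_s=\tilde h(u_s)I,\quad \tilde h=(h\circ\psi)\,\psi'.$$
The substitution $u\mapsto\psi(u)$ in (14) shows that the data have the same means and covariances. So they have the same law.

The maps $\psi$ are bounded in $\mathcal C^{\gamma+1}$. Hence $\tilde k$ is bounded in $\mathcal C^\gamma$, and
$$\tilde k(x)=k(x)\big(1+\Delta^\gamma\cos2\pi nx\big)+o(\Delta^\gamma).$$

For $[X,X]_1$ take $h=1$. Then $C_1=\tilde C_1=I$, and the two kernels differ by
$$\Delta^\gamma(\cos2\pi nx+\cos2\pi ny)\,k(x)^\top k(y)+o(\Delta^\gamma).$$
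This has norm of exact order $\Delta^\gamma$. For $\gamma=1$, the covariance $\tilde c_t=(1+\Delta\cos2\pi nt)I$ has a bounded derivative, so Assumption A.1 holds. If $K$ lies on no quadric, (Q) holds for large $n$, because $\tilde K\to K$ uniformly.

For $\Gamma$ take $h(u)=1+\frac12\cos2\pi nu$. The difference $\tilde h-h$ is $O(\Delta^\gamma)$ and has mean zero. By uniform continuity of $k$, it contributes $o(\Delta^\gamma)$. Averaging the remaining oscillations in $s$ gives
$$\tilde\Gamma-\Gamma=\frac{\Delta^\gamma}4(\cos2\pi n\tau+\cos2\pi n\tau')\int_0^1k(\tau-s)^\top k(\tau'-s)\,ds+o(\Delta^\gamma).$$
The integral is continuous and does not vanish identically on the diagonal. So the norm again has exact order $\Delta^\gamma$.

*Proof of 2.* Extend $k$ beyond $M$ in $\mathcal C^\gamma$. The first model has the curve $K$, drift $b=0$ and covariance $c_s=2I\,\mathbf 1_{\{u_s\ge\Delta/2\}}$. The second has
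$$\tilde K=K(\cdot+\tfrac\Delta2)-K(\tfrac\Delta2),\qquad \tilde c_s=2I\,\mathbf 1_{\{u_s<\Delta/2\}},\qquad \tilde b_s=\tilde c_sK(\tfrac\Delta2).$$
We have
$$\tilde K^\top K(\tfrac\Delta2)+\tfrac12|\tilde K|^2=\tfrac12|K(\cdot+\tfrac\Delta2)|^2-\tfrac12|K(\tfrac\Delta2)|^2.$$
By (14), the data therefore have the same law in both models. The two kernels of $[X,X]_1$ differ by
$$\tfrac\Delta2\big(k'(x)^\top k(y)+k(x)^\top k'(y)\big)+o(\Delta).$$
Suppose the leading term vanished identically. Choosing $y_1,\dots,y_d$ such that the $k(y_a)$ form a basis would give $k'=Ak$, contrary to the hypothesis.

*Proof of 3.* Let $K^\top SK=v^\top K$ with $S\ne0$. We first modify $K$ so that each period reveals only boundedly many Gaussian variables.

Let $\bar K$ be the piecewise Hermite interpolant of degree $2N+3$ that matches $K,\dots,K^{(N+1)}$ at the lattice points. Subtracting a Taylor polynomial and rescaling each cell gives
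$$(\bar K-K)^{(j)}=O(\Delta^{\gamma+1-j})\quad(j\le N+1),\qquad \bar K^{(N+2)}=O(\Delta^{\gamma-N-1}).$$
Hence $\bar K'$ is bounded in $\mathcal C^\gamma$ and converges uniformly to $k$.

Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$ that is orthogonal to all polynomials of degree at most $2N+3$. For a lattice point $x$, let $\delta_x$ be the mean of $\bar K^\top S\bar K-v^\top\bar K$ over $[x,x+\Delta]$. Then $\delta_x=O(\Delta^{\gamma+1})$. For large $n$, the equation $\theta_x=\delta_x+S_{11}\theta_x^2$ has a solution $\theta_x=O(\Delta^{\gamma+1})$. With $\mathbf e$ the first unit vector, define
$$K^n(x+u)=\bar K(x+u)+\theta_x\phi(nu)\,\mathbf e,\qquad 0\le u\le\Delta.$$
The loadings $k^n=(K^n)'$ are bounded in $\mathcal C^\gamma$ and converge to $k$. By orthogonality, for every lattice point $x$,
$$\int_0^\Delta(K^{n\top}SK^n)(x+u)\,du=\int_0^\Delta K^n(x+u)^\top\big(v+\phi(nu)\mathbf e\big)\,du.\tag{19}$$

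Put $\epsilon=\epsilon_0\sqrt\Delta$. Using the curve $K^n$ in both models, compare
$$c=I,\quad b=0\qquad\text{with}\qquad c=I+\epsilon S,\quad b_s=-\tfrac\epsilon2\big(v+\phi(nu_s)\mathbf e\big).$$
By (14) and (19), the data have the same means.

On $[0,\Delta]$, the components of all the functions $u\mapsto K^n(x+u)$ lie in one space of dimension $2N+5$. So in both models the centered data are the same linear function of $n(2N+5)$ independent vectors. These vectors have the law $\mathcal N(0,I)$ in the first model and $\mathcal N(0,I+\epsilon S)$ in the second.

The Kullback–Leibler divergence is therefore $O(n\epsilon^2)=O(\epsilon_0^2)$. For small $\epsilon_0$, Pinsker's inequality bounds the total variation distance by $1/4$. The targets differ by $\epsilon\,k^n(x)^\top Sk^n(y)$. This has norm of exact order $\Delta^{1/2}$, because the components of $k$ are linearly independent.

*Proof of 4.* Put $\bar k=\bar K'$ and compare
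$$X_t=\sqrt{1+\epsilon}\;\bar k^\top W_t+(1+\epsilon)\,t\,\bar k^\top\bar K,\qquad \tilde X_t=\bar k^\top W_t+(1+\epsilon)\,t\,\bar k^\top\bar K.$$
The first model satisfies the drift condition, and the second violates it by $O(\epsilon)$. The data have the same means. As in part 3, their laws are at distance at most $1/4$, and the targets differ by order $\Delta^{1/2}$.

Finally, let $\mathsf N$ be an independent Poisson process of intensity $\epsilon$. Add $-\mathsf N_t\,\partial_x\log(1+\frac12|\bar K|^2)$ to $\tilde X_t$. The discounted price of the bond maturing at $\tau$ is then a multiple of the stochastic exponential of
$$-\int\bar K(\tau-s)^\top dW_s+\frac12\int|\bar K(\tau-s)|^2\,(d\mathsf N_s-\epsilon\,ds).$$
It is a martingale, so the modified model is arbitrage-free. A jump occurs before time $1$ with probability at most $\epsilon$. The total variation distance is therefore at most $1/2$ for large $n$. ∎
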